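# Diagonal Interactions Suppress Slow Retrieval Dynamics in Hopfield Models of Large Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** In simulations, high-order Hopfield networks hold a stored pattern for long times at loads above their equilibrium capacity. It has been asked whether replica symmetry breaking (RSB) can remove this discrepancy, and whether diagonal interactions cause it. We answer both questions for zero-temperature dynamics started at a stored pattern, taking the interaction order $p$ to infinity after the system size. We first bound the static capacity at all levels of RSB at once. In a window of relative width of order $\log\log p/\log p$ above this capacity, we then solve the synchronous dynamics of the diagonal-free Abbott–Arian model. The number of errors follows an inverse error function until an explicit, diverging lifetime, after which the overlap decays to zero. In the corresponding window the Krotov–Hopfield model, which has diagonal terms, loses the pattern in three steps. If each neuron is updated with probability $p^{-a}$, $0<a<1$, the discrepancy appears at leading order. The pattern survives for polynomially many sweeps in $p$ at loads below $1/(1-a)$ times the static capacity without diagonal terms, and below $\max\{1,1/(4(1-a))\}$ times the static capacity with them. Both thresholds are sharp, and both become infinite for $a\ge1$.

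## I. Introduction

Replacing the pairwise couplings of the Hopfield model [1] by $p$-body couplings raises the number of storable patterns to order $N^{p-1}$ [2–4]. Replica theory predicts a critical load at which the retrieval state disappears, and Newman proved that energy barriers surround the patterns at small load [5]. Much less is known about the dynamics near the critical load.

Mimura et al. [6] derived a dynamical mean-field theory (DMFT) for the Krotov–Hopfield (KH) model, extending the pairwise theory of Ref. [7]. Sumikawa and Kabashima [8] treated the Abbott–Arian (AA) model, whose Hamiltonian has no diagonal terms, that is, no repeated indices. They reported that in both models the overlap stays large for long times well beyond the static capacity. For the AA model with $p=3$, one step of RSB does not close the gap. They concluded that diagonal terms are not the main cause, interpreted the effect as a glassy transient, and asked how it can be reconciled with further RSB. Clark [9] found transient retrieval above capacity for graded neurons. These findings rest on numerical solutions over finite times.

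We study these questions rigorously at large $p$, for dynamics started at a stored pattern, and obtain three results.

1. No level of RSB changes the first two terms in the large-$p$ expansion of the largest load admitting a static retrieval solution (Proposition 2).
2. In a narrow window above this load, the synchronous AA dynamics has an exactly solvable plateau of diverging length, and then forgets the pattern. The KH model has no such plateau (Theorem 1).
3. Under partially synchronous updates, the pattern survives for polynomially many sweeps at loads that can exceed the static capacity by any factor. The sharp threshold, measured relative to that capacity, is up to four times lower with diagonal terms (Theorem 2).

In these regimes the discrepancy therefore survives full RSB, and diagonal terms work against it.

The mechanism is the following. When neurons flip away from the pattern, energy passes from the signal to the crosstalk. By Euler's identity, an interaction of degree $j$ contributes $j$ times its energy to the mean stabilizing field. The signal has degree $p$. The AA crosstalk also has degree $p$, so the reaction term restores the lost signal to first order. Diagonal terms lower the typical degree of the crosstalk to $p/2$, and only half is restored.

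Section II defines the models, and Sec. III bounds the static capacity. Section IV gives the effective single-site process and its basic properties. Section V states and proves the two theorems. Section VI discusses their scope, and Appendix A proves the DMFT limit.

## II. Model

We store $M=\lfloor\alpha N^{p-1}\rfloor$ independent uniform patterns $\xi^0,\dots,\xi^{M-1}\in\{\pm1\}^N$. The two Hamiltonians are

$$
H^{\rm AA}(\sigma)=-\frac1{N^{p-1}}\sum_\mu\sum_{j_1<\dots<j_p}\prod_{l=1}^p\xi^\mu_{j_l}\sigma_{j_l},\qquad
H^{\rm KH}(\sigma)=-\frac1{p!\,N^{p-1}}\sum_\mu\Big(\sum_j\xi_j^\mu\sigma_j\Big)^p .
$$

The local field is $h_i=\frac12(H|_{\sigma_i=-1}-H|_{\sigma_i=+1})$. At each step every neuron is selected independently with probability $\theta\in(0,1]$, and the selected neurons are simultaneously set to $\operatorname{sgn}h_i$. A *sweep* is $1/\theta$ steps. The synchronous rule of Refs. [6,8] is $\theta=1$.

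We start from $\sigma(0)=\xi^0$ and follow

$$
m_N(t)=N^{-1}\xi^0\cdot\sigma(t),\qquad Q_N(t,s)=N^{-1}\sigma(t)\cdot\sigma(s).
$$

Put $n=p-1$ and $L=\log n$. The signal-to-noise ratio $\lambda$ and the crosstalk covariance $\nu$ are

$$
\begin{aligned}
\text{AA:}&\quad \lambda^{-2}=n!\,\alpha, && \nu(q)=q^n,\\
\text{KH:}&\quad \lambda^{-2}=(2n-1)!!\,\alpha, && \nu(q)=\mathbb E[Z_1^nZ_2^n]/(2n-1)!!,
\end{aligned}
$$

where $Z_1,Z_2$ are standard Gaussians with correlation $q$. Diagonal terms enter our arguments through the effective degree $k=\nu'(1)$.

**Lemma 1.** *The function $\nu$ is a polynomial of degree $n$ with nonnegative coefficients and $\nu(1)=1$. We have $k=n$ for AA and $k=n^2/(2n-1)$ for KH. For $0<q\le1$,*

$$
kq\,\nu(q)\le\nu'(q)\le k\,\nu(q)/q,\qquad q^n\le\nu(q)\le e^{-k(1-q^2)/2}.\tag{1}
$$

*Proof.* For KH, the Hermite expansion of $x^n$ shows that the coefficient of $q^l$ is proportional to $1/[l!\,((n-l)!!)^2]$ when $n-l$ is even, and vanishes otherwise. Comparing coefficients gives

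$$n^2\nu=(2n-1)q\nu'+(1-q^2)\nu''.$$

Since $0\le q\nu''\le(2n-1)\nu'$, this gives $k$ and the bounds on $\nu'$. For AA they are immediate. Integrating the lower bound on $\nu'/\nu$ gives the upper bound on $\nu$, and $\nu\ge q^n$ holds term by term. ∎

Throughout, $Z$ is a standard Gaussian with density $\psi$ and tail $\Psi(b)=\mathbb P(Z>b)$. We use the standard bounds

$$
b\le\frac{\psi(b)}{\Psi(b)}\le b+\min\{1,1/b\}\quad(b\ge0),\qquad
\mathbb E[|Z|\mathbf 1_A]\le C\varepsilon\sqrt{\log(e/\varepsilon)}\quad(\mathbb P(A)\le\varepsilon\le1).\tag{2}
$$

Outside the appendix, $N\to\infty$ is taken first, $o(1)$ refers to $p\to\infty$, and constants do not depend on $p$ or on time.

## III. Equilibrium storage capacity

We call $(m,q,f)$ a *static retrieval solution* if $m>0$, $0<q\le1$, the function $f$ is odd, and

$$
m=\mathbb E f(X),\qquad q=\mathbb E f(X)^2,\qquad X=\lambda m^n+\sqrt{\nu(q)}\,Z.\tag{3}
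$$

The replica-symmetric (RS) equation $m=\operatorname{erf}(\lambda m^n/\sqrt2)$ is the case $q=1$, $f=\operatorname{sgn}$.

In every RSB scheme, finite or full, Eq. (3) consists of the saddle-point equations for $m$ and for the smallest replica overlap $q$. There $f$ is the spatial derivative at $q$ of the solution of Parisi's equation, which is odd [10,11].

Let $\lambda_c$ be the infimum of those $\lambda$ for which Eq. (3) has a solution, and let $\alpha_c$ be the corresponding load. Then $\alpha_c$ bounds the capacity at every level of RSB.

**Proposition 2.** *Let $\Lambda(d)=\inf_{z>0}z/\operatorname{erf}(z/\sqrt2)^d$. In both models $\Lambda(n/2)\le\lambda_c\le\Lambda(n)$. Consequently*

$$\lambda_c^2=2\log p+\log\log p+O(1).\tag{4}$$

*Proof.* RS solutions give the upper bound. For the lower bound we use the Cauchy–Schwarz argument familiar from Bayesian estimation. Given a solution, put $r=m^2/q$ and $z=\lambda m^n/\sqrt{\nu(q)}$. By Eq. (1), $z\le\lambda r^{n/2}$. Let $J=\mathbb E[\operatorname{sgn}X\mid|X|]$, which lies in $[0,1]$. Since $f$ is odd,

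$$
m^2=\big(\mathbb E[f(|X|)J]\big)^2\le q\,\mathbb EJ^2\le q\,\mathbb EJ=q\operatorname{erf}(z/\sqrt2).
$$

Hence $\lambda\ge z/r^{n/2}\ge\Lambda(n/2)$.

It remains to show that $\Lambda(d)^2=z_d^2+O(1)$, where $z_d^2=2\log d+\log\log d$. Taking $z=z_d$ gives the upper bound, because $d\Psi(z_d)=O(1/\log d)$.

For $z\le1$ the squared ratio is at least $(\pi/2)^d$. For $z\ge1$ it is at least $z^2+4dz^2\Psi(z)\ge z^2+c\,dz\,e^{-z^2/2}$. The last term exceeds $c\sqrt d$ if $z^2\le\log d$, and exceeds $c\,e^{(z_d^2-z^2)/2}$ otherwise. This gives the lower bound. ∎

The large-order behavior of the RS equation itself is also studied in Ref. [12]. Proposition 2 shows that no amount of RSB can lower the RS value of $\lambda^2$ by more than $O(1)$.

## IV. Retrieval dynamics from dynamical mean-field theory

### A. Effective single-site process

Choose the gauge $\xi^0\equiv1$, and let $u(t)$ be independent Bernoulli$(\theta)$ variables. Set $\sigma(0)=1$ and

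$$
\begin{aligned}
h(t)&=\lambda m(t)^n+\phi(t)+\sum_{s<t}\Gamma(t,s)\sigma(s),\qquad \Gamma(t,s)=\nu'(Q(t,s))\,G(t,s),\\
\sigma(t+1)&=(1-u(t))\,\sigma(t)+u(t)\operatorname{sgn}h(t).
\end{aligned}\tag{5}
$$

Here $m(t)=\mathbb E\sigma(t)$ and $Q(t,s)=\mathbb E\sigma(t)\sigma(s)$. The process $\phi$ is centered Gaussian, independent of $u$, with covariance $\nu(Q(t,s))$.

The response $G(t,\cdot)$ is the vector of regression coefficients of $\sigma(t)$ on $\phi(0),\dots,\phi(t-1)$. Later Gaussian innovations are independent of $\sigma(t)$, so

$$
\mathbb E[\sigma(t)\phi(r)]=\sum_{s<t}G(t,s)\,\nu(Q(s,r))\qquad\text{for every }r.\tag{6}
$$

These coefficients are unique. Indeed, let $\mathcal F_t$ be generated by $\phi(s),u(s)$ for $s<t$. If $\phi(0),\dots,\phi(t)$ is nondegenerate, then $\sigma(t+1)$ is not $\mathcal F_t$-measurable, whereas the earlier spins are. The matrix $Q$ thus remains positive definite up to time $t+1$, and so does $\nu(Q)$ by the Schur product theorem.

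**Proposition 3.** *For fixed $p\ge4$, $\alpha>0$, $\theta$, $t$ and $s$, we have $m_N(t)\to m(t)$ and $Q_N(t,s)\to Q(t,s)$ in probability as $N\to\infty$.*

For $\theta=1$, Eq. (5) is the process obtained by generating functionals in Refs. [6,8]. Appendix A supplies a proof.

### B. Reaction field and energy

Define

$$
V(t)=\mathbb P(\sigma(s)=-1\text{ for some }s\le t),\qquad b(t)=\lambda m(t)^n+\sum_{s<t}\Gamma(t,s),
$$

$$
W(t)=\mathbb E[\sigma(t)\phi(t)],\qquad \mathcal E(t)=\lambda m(t)^p/p+W(t).
$$

The quantity $\mathcal E$ plays the role of minus the energy per neuron. A neuron that has never flipped feels the field $b(t)+\phi(t)$. Its first flip can therefore occur at time $t+1$ only on the event

$$A_t=\{\phi(t)<-b(t)\}.$$

**Lemma 4.** *If $Q(s,r)\ge0$ for all $s,r\le t$, then $G(t,\cdot)\ge0$. If $V(t)\le1/4$, then $W(t)\ge0$, $b(t)\ge0$, and*

$$
k(1-2V(t))\,W(t)\le b(t)-\lambda m(t)^n\le\frac{k\,W(t)}{1-2V(t)}.\tag{7}
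$$

*If $V(t+1)\le1/4$ and $\Delta=\sigma(t+1)-\sigma(t)$, then*

$$
\mathcal E(t+1)-\mathcal E(t)\ge\mathbb E[\Delta\,h(t)]+\mathbb E\big[\Delta\,(\phi(t+1)-\phi(t))\big].\tag{8}
$$

*Proof.* If the earlier kernels $\Gamma$ are nonnegative, then $\sigma(t)$ is nondecreasing in each $\phi(s)$. By Gaussian integration by parts, $G(t,s)$ is the derivative of $\mathbb E\sigma(t)$ under a shift of $\phi(s)$, with the coefficients in Eq. (5) held fixed. The first claim follows by induction.

Next, $Q(t,s)\ge1-2V(t)$, and $W(t)=\sum_sG(t,s)\nu(Q(t,s))$ by Eq. (6). Equation (1) then gives Eq. (7).

Finally, Eq. (6) and the convexity of $\nu$ on $[0,1]$ give

$$
\mathbb E[\sigma(t)\phi(t+1)]=\sum_{s<t}G(t,s)\nu(Q(t+1,s))\ge W(t)+\sum_{s<t}\Gamma(t,s)\,\mathbb E[\Delta\,\sigma(s)].
$$

Adding $\mathbb E[\Delta\,\phi(t+1)]$ and using the convexity of $m^p$ gives Eq. (8). ∎

### C. Criteria for failure and for retrieval

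The next lemma shows that one step with too many new flips erases the memory permanently.

**Lemma 5.** *Let $p$ be large and $0\le\lambda\le p$. Suppose that $V(t)\le1/4$ and*

$$\theta\,\big[\Psi(b(t))-V(t)\big]\ge L^2/n.\tag{9}$$

*Then $|m(s)-(1-\theta)^{s-t-1}m(t+1)|\le1/p$ for all $s\ge t+2$. For AA with $\theta=1$, moreover, $m(s)\to0$ as $s\to\infty$.*

*Proof.* Let $d_s$ be the squared mean-square distance from $\sigma(s)$ to the span of $\sigma(0),\dots,\sigma(s-1)$.

On the event of no flip up to time $t$, every linear combination of $\sigma(0),\dots,\sigma(t)$ is constant. The parts of this event where $\sigma(t+1)=-1$ and $+1$ have probabilities $P_-\ge L^2/n$ and $P_+\ge1/4$. Hence

$$d_{t+1}\ge4P_+P_-\ge L^2/n.$$

Equation (9) also implies $\theta\ge2L^2/n$.

Suppose now that $d_s\ge L^2/n$. Let $v$ be the projection of $\sigma(s)$ on the earlier spins, and put $\omega_s=\|v\|^2=1-d_s$. We bound the three terms of $\bar h=\mathbb E[h(s)\mid\mathcal F_s]$.

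For the signal, $|m(s)|=|\langle v,\sigma(0)\rangle|\le\omega_s^{1/2}$.

For the noise, write $\nu(q)=\sum_l\nu_lq^l$ and $\mathcal K(v)=\bigoplus_l\sqrt{\nu_l}\,v^{\otimes l}$. The map $\phi(r)\mapsto\mathcal K(\sigma(r))$ is an isometry. The vectors $\mathcal K(\sigma(s))$ and $\mathcal K(v)$ have the same inner products with $\mathcal K(\sigma(r))$ for $r<s$. Thus $\|\mathbb E[\phi(s)\mid\mathcal F_s]\|^2\le\nu(\omega_s)$.

For the reaction, the vector $T=\sum_rG(s,r)\mathcal K(\sigma(r))$ corresponds to a projection of $\sigma(s)$, so $\|T\|\le1$. For any unit vector $y$,

$$
\Big\langle y,\sum_r\Gamma(s,r)\sigma(r)\Big\rangle=\langle\mathcal K'(v)y,T\rangle,\qquad
\|\mathcal K'(v)y\|^2\le\nu'(\omega_s)+\omega_s\nu''(\omega_s)\le n\nu'(\omega_s).
$$

By Eq. (1), $\nu(1-L^2/n)\le e^{-L^2/4}$. Combining the three bounds,

$$
\|\bar h\|\le\lambda\omega_s^{n/2}+\nu(\omega_s)^{1/2}+(n\nu'(\omega_s))^{1/2}\le1/p.\tag{10}
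$$

Given $\mathcal F_s$, the field $h(s)$ is Gaussian with variance at least $1-\nu(\omega_s)\ge2/\pi$. Therefore $|\mathbb E[\operatorname{sgn}h(s)\mid\mathcal F_s]|\le|\bar h|$, and

$$
d_{s+1}\ge\mathbb E\operatorname{Var}(\sigma(s+1)\mid\mathcal F_s)\ge\theta(1-\|\bar h\|^2)\ge L^2/n,\qquad
|m(s+1)-(1-\theta)m(s)|\le\theta/p.
$$

Induction proves the first claim. For AA with $\theta=1$, the same bounds give $\omega_{s+1}\le\min\{p^{-2},9p^2\omega_s^{n-1}\}$. Hence $\omega_s\to0$, and $m(s)\to0$. ∎

**Lemma 6.** *If $\lambda\to\infty$ and $\lambda^2n\Psi(\lambda)\to0$, then for large $p$ we have $1-m(t)\le4\Psi(\lambda)$ for all $t$ and all $\theta$.*

*Proof.* Assume the bound up to time $t$. Then $Q\ge1-8\Psi(\lambda)$ up to that time, so $\nu(Q)\ge1/2$ and $G\ge0$. By Eq. (2),

$$
\sum_s\Gamma(t,s)\le2nW(t)=-4n\,\mathbb E[\phi(t);\sigma(t)=-1]\le C\lambda n\Psi(\lambda)=o(1/\lambda).
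$$

Also $\lambda m(t)^n=\lambda-o(1/\lambda)$. Hence $\mathbb P(h(t)<0)\le2\Psi(\lambda)$, which gives the bound at time $t+1$. ∎

## V. Results at large interaction order

### A. Time evolution of the overlap under synchronous updates

**Theorem 1.** *Let $\theta=1$, and let $p\to\infty$ with*

$$\lambda^2=2\log p+(\gamma+o(1))\log\log p$$

*for a fixed $\gamma$. The following hold for all large $p$.*

*(a) If $\gamma>1$, then $m(t)\ge1-1/p$ for all $t$ in both models.*

*(b) If $0<\gamma<1$, neither model has a static retrieval solution. In the KH model, $|m(t)|\le1/p$ for all $t\ge3$.*

*(c) If $0<\gamma<1$, the AA model has the lifetime*

$$
\tau=\frac{\pi}{\sqrt2\,p}\exp\Big(\frac1{2(p-1)!\,\alpha}\Big)=(\log p)^{\gamma/2+o(1)}.
$$

*More precisely, fix $\delta\in(0,1)$. Uniformly for $t\le(1-\delta)\tau$,*

$$
1-m(t)=\frac{\operatorname{erf}^{-1}(t/\tau)+o(1)}{p\lambda},\qquad
1-Q(t,t+1)=\frac{2\operatorname{erf}^{-1}(t/\tau)+o(1)}{p\lambda}.\tag{11}
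$$

*For $t\ge(1+\delta)\tau$ we have $|m(t)|\le1/p$, and $m(t)\to0$ as $t\to\infty$.*

Within this window, an observer who stops the AA dynamics at time $T$ sees the boundary at

$$\frac1{(p-1)!\,\alpha}=2\log\frac{\sqrt2\,pT}{\pi}+o(1).$$

The apparent capacity thus drifts downward logarithmically in $T$. A downward drift was observed for $p=3$ in Ref. [8].

The factor 2 in Eq. (11) means that the sets of wrong neurons at consecutive times are asymptotically disjoint. The plateau is therefore a slowly growing oscillation of period two, and the network is not resting in a local minimum.

*Proof of (a) and (b).* Put

$$x_0=n\Psi(\lambda)=\lambda^{-1-\gamma+o(1)}.$$

Part (a) follows from Lemma 6, and the static claim in (b) follows from Eq. (4).

For KH we have $V(1)=x_0/n$, $m(1)^n=1-(2+o(1))x_0$, and $W(1)\le2\psi(\lambda)$. Since $k\sim n/2$, Eq. (7) gives

$$b(1)\le\lambda-(1-o(1))\lambda x_0.$$

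Thus $n\Psi(b(1))\ge x_0e^{\lambda^2x_0/2}\gg L^2$, and Lemma 5 applies at $t=1$.

*Proof of (c).* We show that a neuron whose first error occurs at time $s+1$ is wrong exactly at the times $s+1,s+3,\dots$, apart from rare exceptions.

Let $I_t$ be the set of nonnegative integers among $t-1,t-3,\dots$. Put

$$
x_t=n\Psi(b(t)),\qquad Y_t=\sum_{s\in I_t}x_s,\qquad w_t=(-1)^tY_t,\qquad \bar\sigma(t)=1-2\sum_{s\in I_t}\mathbf 1_{A_s}.
$$

Let $\ell=\log\lambda$ and $\kappa=\lambda^{(1-\gamma)/2}$, and let $t_1$ be the first time with $Y_t>\ell/\lambda$. Let $B_t$ be the event that two of $A_0,\dots,A_{t-1}$ occur, or that $\sigma(s)\ne\bar\sigma(s)$ for some $s\le t$.

We prove by induction that, for $t\le t_1$,

$$
-7\ell^2/\lambda\le b(s)-\lambda\le\lambda^{-3/2}\quad(s<t),\qquad n\,\mathbb P(B_t)\le te^{-\kappa}.\tag{12}
$$

This is trivial at $t=0$. Assume it at $t$. Then $x_0/2\le x_s\le e^{8\ell^2}$ for $s<t$, and $t\le\lambda$ because $Y_{t-1}\le\ell/\lambda$. We write $\doteq$ for equality up to $e^{-\kappa+O(\ell^2)}$. Errors of size $e^{O(\ell^2)}/n$ are of this type.

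*Step 1: the mean field.* Off $B_t$, the error events at times of equal parity are nested, and those at times of opposite parity are disjoint. Hence, for $s,r\le t$,

$$
m(s)^n\doteq e^{-2Y_s},\qquad Q(s,r)^n\doteq e^{-2|w_s-w_r|}.\tag{13}
$$

Replacing $\sigma$ by $\bar\sigma$ and using Eq. (2) on $B_t$, we get

$$
n\,\mathbb E[\sigma(t)\phi(r)]\doteq\sum_{s\in I_t}2n\psi(b(s))\,Q(s,r)^n\qquad(r\le t).\tag{14}
$$

Here $n\psi(b(s))=x_s(\lambda+O(\ell^2/\lambda))$. Taking $r=t$ and applying Eq. (7) with $k=n$ gives

$$
b(t)\doteq e^{-2Y_t}\Big[\lambda+2\big(\lambda+O(\ell^2/\lambda)\big)\sum_{s\in I_t}x_se^{-2Y_s}\Big].\tag{15}
$$

For $t<t_1$ we expand in $Y$. The first-order terms cancel, leaving

$$
b(t)=\lambda-2\lambda Y_t^2-4\lambda\sum_{s\in I_t}x_sY_s+O(\ell^3/\lambda^2).\tag{16}
$$

This proves the first part of Eq. (12) at time $t+1$.

*Step 2: the response.* Let $t<t_1$. The points $w_0,\dots,w_t$ are at least $x_0/2$ apart.

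The matrix $(e^{-2|w_s-w_r|})$ is an Ornstein–Uhlenbeck covariance. When the points are put in increasing order, its inverse is tridiagonal with absolute row sums at most $(1+e^{-x_0})/(1-e^{-x_0})$. By Eq. (13), the smallest eigenvalue of $(Q(s,r)^n)_{s,r<t}$ is therefore at least $x_0/3$.

Comparing Eqs. (6) and (14) now gives $nG(t,s)\doteq2n\psi(b(s))\mathbf 1_{s\in I_t}$. Hence

$$
\Gamma(t,s)\doteq(2+o(1))\,\lambda x_s\,\mathbf 1_{s\in I_t}.\tag{17}
$$

*Step 3: the next update.* We work off $B_t$ and use

$$h(t)=b(t)+\phi(t)-2\sum_{s<t}\Gamma(t,s)\mathbf 1_{\sigma(s)=-1}.$$

If no $A_r$ with $r<t$ occurs, then $\sigma(t+1)=\bar\sigma(t+1)$.

Otherwise exactly one $A_r$ occurs. Put $S=|w_t-w_r|$, so that $x_0/2\le S\le2\ell/\lambda$, and suppose that

$$\lambda S\le b(t)+\phi(t)\le3\lambda S.\tag{18}$$

Then $A_t$ does not occur, and Eq. (17) leaves two cases.

- If $t-r$ is odd, the subtracted sum is $\doteq0$, so $h(t)>0$.
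- If $t-r$ is even, the subtracted term is $(4+o(1))\lambda(Y_t-Y_r)=(4+o(1))\lambda S$, so $h(t)<0$.

In both cases $\sigma(t+1)=\bar\sigma(t+1)$.

It remains to estimate the probability that Eq. (18) fails. Given $A_r$, the overshoot $\zeta=-b(r)-\phi(r)$ satisfies $\mathbb P(\zeta>y)\le e^{-b(r)y}$. The correlation of $\phi(t)$ and $\phi(r)$ is $1-(2+o(1))S$, and $|b(t)-b(r)|=o(\lambda S)$. Thus

$$
b(t)+\phi(t)=(2+o(1))\lambda S-(1+o(1))\zeta+(2+o(1))\sqrt S\,Z,
$$

with $Z$ independent of $\phi(r)$. Equation (18) fails with conditional probability at most $3e^{-c\lambda^2S}\le e^{-\kappa}$. Since $n\sum_{r<t}\mathbb P(A_r)\le1$, this completes the induction.

*Step 4: the scaling limit.* Put $\varepsilon=\lambda x_0$, which tends to zero, and note that $\tau\sim\sqrt\pi/(2\varepsilon)$. Define

$$z_t=2\lambda Y_t,\qquad J_t=4\lambda^2\sum_{s\in I_t}x_sY_s,\qquad z_{-1}=J_{-1}=0.$$

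By Eqs. (2) and (16), uniformly for $t<t_1$,

$$
z_{t+1}-z_{t-1}=(2+o(1))\,\varepsilon\,e^{z_t^2/2+J_t},\qquad J_{t+1}-J_{t-1}=z_t(z_{t+1}-z_{t-1}).\tag{19}
$$

In the time variable $\varepsilon t$, the even and odd subsequences form an Euler scheme for

$$
z_{\rm e}'=e^{z_{\rm o}^2/2+J_{\rm o}},\qquad J_{\rm e}'=z_{\rm o}z_{\rm e}',
$$

together with the same equations with e and o exchanged. This system is locally Lipschitz. Its solution from zero is $z_{\rm e}=z_{\rm o}=z$ and $J_{\rm e}=J_{\rm o}=z^2/2$, where $z'=e^{z^2}$.

Gronwall's inequality gives $z_t=\operatorname{erf}^{-1}(t/\tau)+o(1)$ uniformly for $t\le(1-\delta)\tau+1$, and in particular these times precede $t_1$. By Eq. (12), $n(1-m(t))\doteq2Y_t$ and $n(1-Q(t,t+1))\doteq2(Y_t+Y_{t+1})$. This proves Eq. (11).

By Eq. (19), the quantity $\underline z=\min\{z_t,z_{t-1}\}$ grows by at least $\varepsilon e^{\underline z^2/2}$ every two steps before $t_1$. Once it exceeds an integer $K$, at most

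$$2\varepsilon^{-1}\sum_{j\ge K}e^{-j^2/2}+O(\ell)$$

steps remain. We can make $K$ arbitrarily large by taking $\delta$ small, and $\ell=o(\tau)$. Hence $t_1\sim\tau$.

*Step 5: collapse.* We have $1-(1+2Y)e^{-2Y}\ge c\min\{Y,1\}^2$. At $t=t_1$, Eq. (15) therefore gives $b(t_1)\le\lambda-c'\ell^2/\lambda$, and so $x_{t_1}\ge\lambda^6$.

Also $nV(t_1-1)\le1$ and $L^2\le\lambda^4$. If $x_{t_1-1}\ge\lambda^5$, Eq. (9) holds at time $t_1-1$. Otherwise $nV(t_1)\le1+\lambda^5$, and Eq. (9) holds at time $t_1$. Lemma 5 finishes the proof. ∎

### B. Retrieval boundary under partially synchronous updates

Theorem 1 concerns loads with $\alpha/\alpha_c\to1$. When fewer neurons move at once, the same mechanism acts at leading order.

**Theorem 2.** *Fix $a>0$ and $D>0$. Let $\theta=p^{-a}$, and let $p\to\infty$ with $\alpha/\alpha_c\to D$. For $a<1$ define*

$$
D_*^{\rm AA}=\frac1{1-a},\qquad D_*^{\rm KH}=\max\Big\{1,\frac1{4(1-a)}\Big\},
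$$

*and for $a\ge1$ put $D_*=\infty$ in both models.*

*(a) If $D<D_*$, there is $C=C(a,D)$ such that, for large $p$,*

$$
1-m(t)\le C(1+\theta t)\frac{\log p}{p}\qquad\text{whenever }\ \theta t\le p^{\min\{a,1\}/10}.
$$

*(b) If $D>D_*$, then $\sup_{t\ge0}|m(t)-e^{-\theta t}|\to0$.*

For example, at $a=3/4$ the AA threshold is four times the static capacity, while the KH threshold equals the static capacity.

*Proof.* Put $\beta=1/D$. By Eq. (4), $\lambda^2=(2\beta+o(1))L$. Let $\chi=\lim k/n$, which is $1$ for AA and $1/2$ for KH.

*(a)* If $\beta>1$, Lemma 6 applies. In all remaining cases $\chi^2\beta>1-a$. We show that $\mathcal E$ is then almost increasing, which keeps $b$ large.

Put $c_0=\min\{a,1\}/10$ and $R=p^{2c_0}$. Let $U_t=nV(t)$, and let $y_t/n$ be the probability that $A_t$ occurs and there has been no flip up to time $t$. Then

$$
U_{t+1}=U_t+\theta y_t,\qquad y_t\le n\Psi(b(t))\le y_t+U_t.
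$$

Let $t_*$ be the first time at which $U_t>R$ or $\mathcal E(t)<\mathcal E(0)-1/n$. Note that $\mathcal E(0)=\lambda/p$. For $s<t_*$, Eq. (7) and $k\le p$ give

$$
b(s)\ge k(1-2V(s))\,\mathcal E(s)\ge(\chi-o(1))\lambda.\tag{20}
$$

Hence $\theta y_s\le n^{1-a-\chi^2\beta+o(1)}\le n^{-c_1}$ for some $c_1>0$. In particular $V(s+1)\le1/4$, so Eq. (8) applies at time $s$.

*The gain in Eq. (8).* Its first term is $2\theta\,\mathbb E[|h(s)|;\sigma(s)h(s)<0]$. On the event defining $y_s$, the variable $|h(s)|=-b(s)-\phi(s)$ has density at most $\psi(b(s))$. Thus

$$n\,\mathbb E[\Delta\,h(s)]\ge\frac{\theta y_s^2}{n\psi(b(s))}.$$

If $b(s)\ge2\sqrt L$, then $n\psi(b(s))\le1$. Otherwise Eq. (2) gives $n\psi(b(s))\le C\sqrt L\,(y_s+U_s)$. In either case,

$$
n\,\mathbb E[\Delta\,h(s)]\ge\frac{g_s}{C\sqrt L},\qquad g_s=\frac{\theta y_s^2}{y_s+U_s+1}\le1.
$$

*The loss in Eq. (8).* We have $\mathbb P(\Delta\ne0)\le\theta(y_s+R)/n$. The variance of $\phi(s+1)-\phi(s)$ is at most $4n\,\mathbb P(\Delta\ne0)$. By Eq. (2), $n$ times the second term is at most

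$$C\sqrt L\,[\theta(y_s+R)]^{3/2}$$

in absolute value.

If $y_s\ge R$, then $g_s\ge\theta y_s/3$, and this loss is less than half the gain because $\theta y_s\le n^{-c_1}$. Within $p^{c_0}$ sweeps, the steps with $y_s<R$ lose at most $C\sqrt L\,p^{4c_0-a/2}=o(1)$ in total. Therefore, for $t\le t_*$ with $\theta t\le p^{c_0}$,

$$
n\mathcal E(t)\ge n\mathcal E(0)+\frac1{C\sqrt L}\sum_{s<t}g_s-o(1).\tag{21}
$$

*Counting first flips.* Suppose that $\sum_{r<s}g_r\ge C_1L$, with $C_1$ large. Then Eqs. (20) and (21) give $b(s)\ge2\sqrt L$, so $y_s\le1/n$. Such steps contribute at most $1$ to $U_t$.

The remaining steps form an initial segment on which $\sum g_s\le C_1L+1$. By the Cauchy–Schwarz inequality,

$$
U_t\le1+\Big[(C_1L+1)\sum_{s<t}\theta(y_s+U_s+1)\Big]^{1/2}\le1+\big[CL(1+\theta t)(U_t+1)\big]^{1/2}.
$$

Thus $U_t\le CL(1+\theta t)<R$. Together with Eq. (21), this shows that $t_*$ is not reached within $p^{c_0}$ sweeps. Since $1-m(t)\le2U_t/n$, part (a) follows.

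*(b)* It suffices to verify Eq. (9) at a time $t$ with $\theta t\to0$ and $V(t)\to0$. Indeed, then $m(s)=1-o(1)$ for $s\le t+1$, and Lemma 5 gives the claim.

For AA we have $\beta<1-a$, so Eq. (9) holds at $t=0$.

For KH we have $\beta<1$ and $\beta/4<1-a$. We show that $b$ falls towards $\lambda/2$. Put $F(Y)=(1+e^{-2Y})/2$. Choose $K$ large, and then $\varepsilon>0$ and $c_2>0$ small, so that

$$
\beta\big(F(K)+2\varepsilon e^K\big)^2<1-a,\qquad \beta(1+\varepsilon e^K)^2<1-c_2.\tag{22}
$$

In this proof let $x_s=\theta n\Psi(b(s))$ and $Y_t=\sum_{s<t}x_s$, so that $nV(t)\le Y_t$. Let $t_1$ be the first time with $Y_t\ge K$.

We prove by induction that

$$
b(s)\le\lambda\big(F(Y_s)+\varepsilon e^{Y_s}\big)\qquad(s<t_1).\tag{23}
$$

This holds at $s=0$. Assume it for $s<t$, where $t\le t_1$. Then $x_s\ge\theta n^{c_2}$, so $\theta(t-1)\le Kn^{-c_2}$. If $x_{t-1}\ge2L^2$, then Eq. (9) holds at time $t-1$ and we are done. We may thus assume $Y_t\le3L^2$.

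The increment $\sigma(s+1)-\sigma(s)$ equals $-2u(s)\mathbf 1_{A_s}$ unless $u(s)=1$ and the neuron has already flipped. This exception is impossible for $s=0$, and has probability at most $\theta K/n$ for $0<s<t$.

Sum over $s$, using Eq. (2) and the independence of $u(s)$ from $\phi$ and from the past. We obtain

$$
n\big(m(s)-m(t)\big)=2(Y_t-Y_s)+o(1),\qquad nW(t)=\sum_{s<t}2\theta n\psi(b(s))\,\nu(Q(t,s))+o(1).
$$

Now $1-Q(t,s)\ge m(s)-m(t)$ and $k\ge n/2$. Equation (1) therefore gives $\nu(Q(t,s))\le(1+o(1))e^{Y_s-Y_t}$. By Eqs. (2) and (7),

$$
b(t)\le(1+o(1))\Big[\lambda e^{-2Y_t}+\sum_{s<t}(b(s)+1)\,x_s\,e^{Y_s-Y_t}\Big]+o(1).
$$

Insert Eq. (23). The function $F(Y)e^Y=\cosh Y$ is increasing, so $\sum_sx_s\cosh Y_s\le\sinh Y_t$. Likewise $\sum_sx_se^{Y_s}\le e^{Y_t}$. Since $e^{-2Y}+e^{-Y}\sinh Y=F(Y)$, we get

$$
b(t)/\lambda\le F(Y_t)+\varepsilon\sum_{s<t}x_se^{2Y_s-Y_t}+o(1).
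$$

The sum is at most $\min\{e^{Y_t}/2,\,e^K\}$. For $t<t_1$ this closes the induction.

For $t=t_1$ it gives $b(t_1)\le\lambda(F(K)+2\varepsilon e^K)$. By Eq. (22), $\theta n\Psi(b(t_1))$ then exceeds a positive power of $n$, while $nV(t_1)\le3L^2$. Hence Eq. (9) holds at $t_1$, and $\theta t_1\to0$. ∎

For $a<1$, the retention in part (a) distinguishes stored patterns from other states. An initial state independent of the patterns obeys Eq. (5) without the signal term, by the same derivation. Lemma 5 then applies at $t=0$, and that state is forgotten as $e^{-\theta t}$.

## VI. Conclusion

At large interaction order, and in the regimes treated here, the questions of Ref. [8] have definite answers. Finite-time retrieval extends beyond the static capacity at every level of RSB. Under synchronous updates the excess is a transient, with a lifetime and a profile known in closed form. Diagonal terms do not cause the slow dynamics, in agreement with Ref. [8], but they do change it qualitatively. By halving the effective degree of the crosstalk, they remove the synchronous plateau and lower the partially synchronous threshold by a factor of up to four.

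The results have four limitations.

- They are asymptotic in $p$ and give no numerical values at $p=3$. The lifetime in Theorem 1 grows only as a power of $\log p$.
- The initial state is the pattern itself, so we do not determine basins of attraction.
- The static benchmark is defined through the replica saddle-point equations.
- Theorem 2(a) guarantees survival only for polynomially many sweeps. Whether the pattern survives forever when $1<D<D_*$ remains open.

## Appendix A: Proof of the DMFT limit

We prove Proposition 3. Here $p$, $\alpha$, $\theta$ and the time horizon are fixed, and constants may depend on them. The norm $\|\cdot\|$ is Euclidean.

### 1. Multilinear form and a Lipschitz bound

On the hypercube, $-H$ equals a constant plus $\sum_\mu P_\mu$, where

$$
P_\mu(x)=\sum_{j=1}^pw_jN^{1-(p+j)/2}\sum_{|S|=j}\xi_S^\mu x_S,\qquad x_S=\prod_{i\in S}x_i.
$$

For AA, $w_j=\mathbf 1_{j=p}$. For KH, we count the words of length $p$ in which exactly the letters of $S$ occur an odd number of times. This gives $w_j=1/(p-j)!!+o(1)$ when $p-j$ is even, and $w_j=0$ otherwise. The vector of local fields is $\nabla\sum_\mu P_\mu$.

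Let $\tilde P_\mu$ be obtained by replacing the $\xi_S^\mu$ with independent standard Gaussians. The $\xi_S^\mu$ are centered and orthonormal, so the coefficients of $P_\mu$ and $\tilde P_\mu$ have the same first two moments. A *hybrid* is a sum $F=P_0+\sum_{\mu\ge1}F_\mu$ with $F_\mu\in\{P_\mu,\tilde P_\mu,0\}$.

We claim that, for each hybrid, $\nabla F$ is $C$-Lipschitz on the complex ball $\|x\|\le2\sqrt N$ with probability $1-O(e^{-N})$. The proof is an exponential moment estimate of the kind used by Newman [5].

For $2\le j\le p$ and real unit vectors $v_1,\dots,v_j$, put

$$
X_\mu=\sum_{i_1,\dots,i_j\ \rm distinct}\ \prod_{l=1}^j\xi^\mu_{i_l}v_{l,i_l}.
$$

Then $|X_\mu|\le N^{j/2}$. For $\mu\ge1$ the variable $X_\mu$ is centered with variance at most $j!$, so hypercontractivity gives $\mathbb E\exp(c|X_\mu|^{2/j})\le C$.

For $s=\frac c2N^{1-p/2}$ we have $s|X_\mu|\le\frac c2|X_\mu|^{2/j}$. Hence $\mathbb Ee^{sX_\mu}\le1+Cs^2$, and the same bound holds in the Gaussian case. It follows that

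$$
\mathbb P\Big(\sum_\mu X_\mu>KN^{p/2}\Big)\le e^{-cKN/2+CN}.
$$

For large $K$, a union bound over nets of size $e^{CN}$ bounds the norm of each multilinear form by $CN^{p/2}$. With the normalization of $P_\mu$, this bounds the Hessian of $F$ by a constant on the ball.

### 2. Replacement by Gaussian couplings

Replace $\operatorname{sgn}$ by $\tanh(\cdot/\eta)$, condition on the update schedule, and call the resulting trajectory $x(t)$. For fixed $\eta,\delta>0$, let $\mathcal O$ be one of

$$N^{-1}x(t)\cdot x(s),\qquad N^{-1}\sum_i\cosh^{-2}(h_i(t)/\delta),$$

or the square of one of these. Following Lindeberg's method, we replace one pattern at a time. It suffices to show that each replacement changes $\mathbb E\mathcal O$ by $o(N^{1-p})$.

Let $F$ be a hybrid without pattern $\mu$ that satisfies the Lipschitz bound, and let $x^0(t)$ be its trajectory. Let $P$ be $P_\mu$ or $\tilde P_\mu$, which is independent of $F$. Outside an event of superpolynomially small probability,

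$$
\|\nabla P(x)\|\le N^{1-p/2+1/40}\quad\text{for all complex $x$ with }\min_t\|x-x^0(t)\|\le1.\tag{A1}
$$

For $\tilde P_\mu$ this follows from the $O(\sqrt N)$ bound on the norm of a Gaussian tensor.

For $P_\mu$, Newton's identities express the degree-$j$ part of $\partial_iP_\mu$, up to its prefactor, as a polynomial of weighted degree $j-1$ in the power sums $\sum_{l\ne i}(\xi_l^\mu x_l)^r$. The first power sum is $O(N^{1/2+\epsilon})$ for any $\epsilon>0$, by Hoeffding's inequality at $x^0(t)$. The others are $O(N)$, hence $O(N^{r/2})$. This gives Eq. (A1).

Now consider $F+\zeta P$ for complex $\zeta$ with $|\zeta|\le\rho=N^{p/2-1-1/20}$. By induction on time, its states and fields stay within distance $CN^{-1/40}$ of those of $F$. They therefore remain in a strip where all the functions involved are analytic and Lipschitz. Thus $\mathcal O(\zeta)$ is analytic on the disc, with $|\mathcal O(\zeta)-\mathcal O(0)|\le CN^{-1/2}$.

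By Cauchy's estimate, the Taylor remainder at $\zeta=1$ after second order is at most

$$CN^{-1/2}\rho^{-3}=o(N^{1-p})\qquad(p\ge4).$$

The first two Taylor coefficients are linear and quadratic forms in the coefficients of $P$. These forms are determined by $F$ and have norms polynomial in $N$. Their expectations therefore agree for $P_\mu$ and $\tilde P_\mu$, and the exceptional events contribute negligibly. This proves the replacement bound.

### 3. State evolution

Multiply the fully Gaussian hybrid by $\lambda\,n!$, rescaling $\eta$ and $\delta$ accordingly. Uniformly on $[-1,1]^N$, its gradient is

$$
\lambda\Big(N^{-1}\sum_ix_i\Big)^n\mathbf 1+\sqrt{\nu(0)}\,g+\nabla\tilde H(x)+o(\sqrt N).
$$

Here $g$ is a standard Gaussian vector. The function $\tilde H$ is an independent mixed $p$-spin Hamiltonian with covariance $N\,\Xi(x\cdot y/N)$, where $\Xi(0)=0$ and $\Xi'=\nu-\nu(0)$.

To obtain this form we have added Gaussian terms with repeated indices. Their derivative in any unit direction has variance $O(1/N)$. A net of size $e^{CN\log N}$ thus bounds their gradient by $O(\sqrt{\log N})$.

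We use the following result of El Alaoui, Montanari and Sellke [13, Proposition 3.1]. Let $z^0$ have i.i.d. square-integrable entries with law $Z^0$, independent of $\tilde H$. Let $f_t(z^0,\dots,z^t)$ be Lipschitz functions applied componentwise, and set

$$
z^{t+1}=\nabla\tilde H(f_t)-\sum_{s<t}\Xi''(\mathbb Ef_tf_s)\;\mathbb E\Big[\frac{\partial f_t}{\partial Z^{s+1}}\Big]f_s.
$$

The expectations are over $Z^0$ and an independent centered Gaussian process with $\mathbb EZ^{t+1}Z^{s+1}=\Xi'(\mathbb Ef_tf_s)$. Then empirical averages of pseudo-Lipschitz functions of $(z^0,\dots,z^t)$ converge in probability to their expectations under $(Z^0,\dots,Z^t)$.

First approximate $g_i$ by a variable with finitely many values. Encode this variable and the update schedule of site $i$ in $z_i^0$. Let $f_t$ be the spin at time $t$ in the smoothed version of Eq. (5), with

$$\phi(s)=Z^{s+1}+\sqrt{\nu(0)}\,g,\qquad G(t,s)=\mathbb E[\partial f_t/\partial Z^{s+1}].$$

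The subtracted term in the iteration is then exactly the reaction term of Eq. (5). The Lipschitz bound and induction give $\|x(t)-f_t\|=o(\sqrt N)$, and likewise for the fields.

Both recursions depend continuously on $g$ in mean square, so the approximation of $g$ can be removed. By Sec. A2, the observables $\mathcal O$ have the same limits in the smoothed Hopfield dynamics.

### 4. Removal of the smoothing

In Eq. (5) the noise covariance is nondegenerate and $h(t)$ has no atom at zero. By Gaussian integration by parts, the smoothed response is also given by Eq. (6). Induction on $t$ therefore shows that the smoothed single-site process converges to Eq. (5) as $\eta\to0$.

Finally, let $\epsilon_t=N^{-1}\|\sigma(t)-x(t)\|^2$ compare the original and smoothed networks. If the two fields at a site do not have the same strict sign, then either the smoothed field is at most $\delta$ in absolute value, or the fields differ by more than $\delta$. The Lipschitz bound gives

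$$
\epsilon_{t+1}\le\epsilon_t+C\Big[\frac1N\sum_i\cosh^{-2}\frac{h_i(x(t))}\delta+\frac{\epsilon_t}{\delta^2}+\Big(1-\tanh\frac\delta\eta\Big)^2\Big].
$$

Let $N\to\infty$, then $\eta\to0$, and then $\delta\to0$. By induction, $\epsilon_t\to0$ in probability, which proves Proposition 3. ∎
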